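\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}

\title{\bf Instance Optimality of Frequency and Distribution Estimation\\ Under Interactive Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Subset Selection minimizes the worst-case loss of frequency and distribution estimation under local differential privacy (LDP), but the worst case is the uniform distribution. This paper determines the optimal $L_2$ loss at \emph{every} distribution $\theta$, with its leading constant, whenever the dictionary size $d$ is large compared with $e^\epsilon$. The lower bound holds for fully interactive protocols, even ones tuned to $\theta$. A single unbiased two-round protocol meets it at all distributions simultaneously, once there are enough clients to learn $\theta$ in total variation. The $L_1$ loss is settled in the same way for large datasets.

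The optimum is the value of a small convex program, which we solve for $\epsilon\le\ln3$ and as $\epsilon\to\infty$. It has a sharp threshold: Subset Selection is asymptotically optimal at $\theta$ if and only if $\theta$ approaches, in total variation, the set $\{d\|\theta\|_2^2\le\coth^2(\epsilon/2)\}$. Beyond the threshold a second round reduces the $L_2$ loss by a factor of up to four. When $\|\theta\|_2$ is small, no unbiased one-round protocol shares this gain, whatever its decoder.

\section{Introduction}
Counting how often each value occurs is the basic task of private data collection. Under LDP \cite{ldp}, each of $n$ clients holds a value from a dictionary of size $d$ and randomizes everything it sends to the server. The variance of the resulting estimates is inversely proportional to $n$, so the constant in front decides how many clients a deployment needs.

In the worst case this constant is known. Put
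\[
I_0=\sinh^2(\epsilon/2)=\frac{(e^\epsilon-1)^2}{4e^\epsilon}.
\]
For $d\gg e^\epsilon$, Subset Selection \cite{wang16,ye18} has $L_2$ loss $(1+o(1))\,d/(nI_0)$. No unbiased non-interactive scheme has a smaller worst-case loss, either for distributions \cite{park} or, as Pan \cite{pan} recently showed, for the frequencies of a fixed dataset.

Pan's proof derives a Fisher information bound at an arbitrary distribution and then evaluates it at the uniform one. The accompanying experiments use Zipf and click-stream data, which are far from uniform. They agree with the bound because the frequency loss of Subset Selection is the same on all datasets. This leaves open the question that matters in deployment: what is the smallest possible loss on the data actually held, and can it be reached without knowing the data in advance?

We answer both parts. Section \ref{sec:layer} defines a quantity $\Psi_2(\theta)$ with the following properties.

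\begin{proposition}\label{prop:main}
Suppose that $e^\epsilon/d\to0$ and $nI_0/d^2\to\infty$. One unbiased two-round protocol has $L_2$ loss at most $(1+o(1))\Psi_2(\theta)/n$ at every distribution $\theta$, and on every dataset with frequency vector $\theta$. Every unbiased protocol, with any amount of interaction, has loss at least $(1-o(1))\Psi_2(\theta)/n$ at every distribution $\theta$. With $\rho=\tanh(\epsilon/2)$,
\[
\Psi_2(\theta)=
\begin{cases}
d/I_0 & \text{if and only if } \rho^2d\|\theta\|_2^2\le1,\\[6pt]
\displaystyle\frac1{I_0}\min_{h\in[0,1)^d}\bigl(1-\rho^2\ip\theta h^2\bigr)\sum_x\frac1{1-h_x^2} & \text{if } \epsilon\le\ln3,\\[12pt]
\displaystyle\bigl(1+O(e^{-\epsilon/4})\bigr)\,e^{-\epsilon}\Bigl(\sqrt d+\sum_x\sqrt{\theta_x}\Bigr)^2 & \text{as } \epsilon\to\infty.
\end{cases}
\]
All error terms are uniform in $\theta$.
\end{proposition}

\noindent This summarizes Theorems \ref{thm:lower}, \ref{thm:closed}, \ref{thm:threshold} and \ref{thm:upper}. They also cover biased estimators, in the local minimax sense, and the $L_1$ loss. Skewed data need far fewer than $d^2$ clients. For the Zipf law used in \cite{pan} and fixed $\epsilon$, $n\gg\ln d$ suffices.

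The gain has a simple source. The noise in the estimate of a rare value comes mostly from clients who hold common values. If reports are divided into layers, and common and rare values favor different layers, this interference drops. The layer then reveals something about the value and uses part of the privacy budget, which explains the threshold. Our main step shows that nothing else helps: up to a factor $1+O(\delta)$, every unbiased protocol is matched by a layered one on all but $O((1+\epsilon)/\delta^2)$ of the $d$ values, in the sense of Theorem \ref{thm:lower}(a).

Section \ref{sec:precision} states the lower bound and evaluates it. Section \ref{sec:algorithm} gives the protocol and shows that its second round is necessary. The longer proofs are in the appendices.

\subsection{Previous Work}
Ye and Barg \cite{ye18,ye19} found the asymptotic minimax constants for the $L_1$ and $L_2$ losses. Park, Nam and Lee \cite{park} and Pan \cite{pan} obtained the exact worst-case $L_2$ loss of unbiased schemes at finite $n$. In all of these results the uniform distribution determines the bound.

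Three works on pointwise optimality are closest to ours. Duchi and Ruan \cite{duchi} characterize local minimax risks under LDP up to constant factors. Steinberger \cite{steinberger} proves local asymptotic lower bounds for sequentially interactive protocols. For a one-dimensional parameter, he attains the optimal variance by a two-step procedure based on the linear program of \cite{kov}, whose size is exponential in $d$. Chen, Kairouz and \"Ozg\"ur \cite{chen} replace privacy by a communication limit and show that $(\sum_x\sqrt{\theta_x})^2$ nearly determines the order of the pointwise loss. We take the idea of a pilot round from the last two papers. Adapting randomized response to the currently popular values was also proposed in \cite{aydin}. To our knowledge, neither the optimal constant at a general distribution on a large dictionary nor the threshold was known.

Our mechanism generalizes the unary encoding of \cite{wang17} and compresses it by pairwise independence, as in \cite{feldman}. The use of Fisher information and the van Trees inequality \cite{gill} for interactive LDP follows Barnes, Chen and \"Ozg\"ur \cite{barnes}. They bound the trace of the information matrix. To obtain the constant at a general $\theta$, we first remove a part of low rank and then control each diagonal entry.

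\section{Background}
Throughout, $d\ge3$, $\epsilon>0$ and
\[
\gamma=e^\epsilon-1,\qquad \rho=\frac{\gamma}{\gamma+2},\qquad I_0=\frac{\gamma^2}{4e^\epsilon}=\frac{\rho^2}{1-\rho^2}.
\]
We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for total variation distance, $\one$ for the all-ones vector, and $\Pi$ for the orthogonal projection onto $\one^\perp$. The letter $C$ denotes absolute constants.

\subsection{Local Differential Privacy with Interaction}
Clients may speak any number of times, in an adaptively chosen order \cite{joseph}. The transcript $Z$ contains all messages and all public and server coins. Since private coins are independent, collecting the factors that belong to each client gives the following form, which we take as the definition.

\begin{definition}
An $\epsilon$-LDP protocol assigns to each dataset $(x_1,\dots,x_n)\in[d]^n$ a transcript density $\prod_ig_i(Z|x_i)$ with respect to a fixed measure, where $0<g_i(Z|x)\le e^\epsilon g_i(Z|y)$ for all $i,x,y$.
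\end{definition}

A protocol has \emph{one round} if each client sends one message, whose law depends only on its index, its value and the public coins.

\subsection{Frequency and Distribution Estimation}
An estimator is a square-integrable function of $Z$. In distribution estimation the values are i.i.d.\ from $\theta$, and
\[
L_q(\theta)=\E\sum_x|\hat\theta_x-\theta_x|^q,\qquad q\in\{1,2\}.
\]
In frequency estimation the dataset is fixed, and its frequency vector $f$ replaces $\theta$. An estimator is unbiased if its mean is correct for every distribution, or for every dataset, respectively.

An unbiased frequency estimator is also an unbiased distribution estimator. By the law of total variance, as in \cite[Section 3.2]{pan}, its loss averaged over datasets drawn from $\theta$ is
\begin{equation}\label{eq:freq}
\E\|\hat f-f\|^2=L_2(\theta)-(1-\|\theta\|^2)/n.
\end{equation}

\subsection{Layered Configuration}\label{sec:layer}
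\begin{definition}
A layered configuration is a finite list of weights $w_j\ge0$ and vectors $p_j\in[0,1]^d$ such that
\begin{equation}\label{eq:norm}
\sum_jw_j(1+\gamma p_{jx})=1\qquad\text{for all }x\in[d].
\end{equation}
At a distribution $\theta$, the load of layer $j$ and the information about value $x$ are
\[
Y_j=1+\gamma\ip\theta{p_j},\qquad I_x=\gamma^2\sum_j\frac{w_j\,p_{jx}(1-p_{jx})}{Y_j}.
\]
For $q\in\{1,2\}$, let $\Psi_q(\theta)$ be the infimum of $\sum_xI_x^{-q/2}$ over all configurations.
\end{definition}

One should picture layer $j$ as a random subset that contains $x$ with probability $p_{jx}$. A client is $e^\epsilon$ times more likely to report a subset if it contains the client's value.

The \emph{flat} configuration has one layer, with $p_x=1/(e^\epsilon+1)$ for all $x$. It gives $I_x=I_0$ at every $\theta$. Configurations can be mixed by scaling their weights and joining their lists, and $I_x$ is linear under mixing.

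The next lemma shows that few layers are needed. It also drives the lower bound.

\begin{lemma}\label{lem:merge}
Let $0<\delta\le1$, $t_j=(1+\delta)^j$ and $K=\lceil\epsilon/\ln(1+\delta)\rceil$. Let $w$ be a measure on a space $\Omega$, and let $\phi:\Omega\to[0,1]^d$ satisfy $\int(1+\gamma\phi_x)\,dw=1$ for all $x$. Put $Y=1+\gamma\ip\theta\phi$, and let $j(\omega)\in[K]$ be the least $j\ge1$ with $Y(\omega)\le t_j$. Let $w_j$ be the measure of the cell $\{j(\omega)=j\}$, and $p_j$ the mean of $\phi$ on it. Then $(w_j,p_j)_j$ is a configuration with $Y_j\le t_j$, and
\[
\gamma^2\int\frac{(\phi_x-p_{j(\omega)x})^2+\phi_x(1-\phi_x)}{Y}\,dw
\;\le\;(1+\delta)\gamma^2\sum_j\frac{w_jp_{jx}(1-p_{jx})}{t_j}\;\le\;(1+\delta)I_x.
\]
\end{lemma}
\noindent Proof: Condition \eqref{eq:norm} and the bound $Y_j\le t_j$ follow by averaging. On cell $j$, the numerator integrates to $w_jp_{jx}(1-p_{jx})$ and $Y\ge t_j/(1+\delta)$. \qed

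\medskip
Apply the lemma to a configuration, viewed as a discrete measure, and put $a_{jx}=w_jp_{jx}$. It follows that the value of
\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&\sum_x\Bigl(\gamma^2\sum_{j=1}^K\frac{a_{jx}-a_{jx}^2/w_j}{t_j}\Bigr)^{-q/2}\\
\text{subject to}\quad&0\le a_{jx}\le w_j,\qquad\sum_j(w_j+\gamma a_{jx})=1,\qquad w_j+\gamma\ip\theta{a_j}\le t_jw_j
\end{aligned}
\end{equation}
lies between $\Psi_q(\theta)$ and $(1+\delta)\Psi_q(\theta)$, where $0/0=0$. This is a convex program in $K(d+1)$ variables.

We need two more facts, both proved in Appendix \ref{app:basic}. Define
\[
J=\begin{cases}\frac14\sinh^2\epsilon&\text{if }\epsilon\le\ln3,\\[3pt]\gamma^2/(1+\sqrt{e^\epsilon+1})^2&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:range}
Every configuration has $I_x\le J\le4I_0$. Hence $d(4I_0)^{-q/2}\le\Psi_q(\theta)\le dI_0^{-q/2}$. For each $\theta$, some configuration has $I_x=J$ for all $x$ with $\theta_x=0$.
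\end{lemma}

\begin{lemma}\label{lem:cont}
If $\TV(\theta,\theta')\le s^2$ with $s>0$, then $\Psi_q(\theta')\le(1+s)^q\Psi_q(\theta)$.
\end{lemma}

\section{Instance Optimality in Precision}\label{sec:precision}
\subsection{Lower Bound at Every Distribution}

\begin{theorem}\label{thm:lower}
Let $\theta$ be any distribution and let $((1+\epsilon)/d)^{1/3}\le\delta\le1/2$. The following hold for all $\epsilon$-LDP protocols.
\begin{enumerate}
\item[(a)] For every $n$ and every unbiased estimator,
\[
nL_2(\theta)\ge(1-20\delta)\Psi_2(\theta).
\]
Moreover, there is a configuration such that $n\Var_\theta(\hat\theta_x)\ge(1-4\delta)/I_x$ for all but at most $2(1+\epsilon)/\delta^2$ values $x$.
\item[(b)] If $n\ge40d^2/(\delta^3I_0)$, then every estimator, biased or not, satisfies
\[
\sup_{\TV(\theta',\theta)\le\delta}nL_2(\theta')\ge(1-20\delta)\Psi_2(\theta).
\]
\item[(c)] For fixed $d,\epsilon,\theta,\delta$, every sequence of protocols and estimators satisfies
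\[
\liminf_{n\to\infty}\ \sup_{\TV(\theta',\theta)\le\delta}\sqrt n\,L_1(\theta')\ge(1-20\delta)\sqrt{2/\pi}\;\Psi_1(\theta).
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} contains the proof. We sort the likelihood vectors of the clients by their load, as in Lemma \ref{lem:merge}. The cell means span a space whose dimension does not depend on $d$. They may carry much of the Fisher information, but we show that it benefits only a bounded number of values. What remains about value $x$ is at most $(1+\delta)I_x$.

Since $\Psi_2\ge de^{-\epsilon}$, the last term in Eq.~\eqref{eq:freq} is negligible when $d\gg e^\epsilon$. So part (a) also bounds the loss of frequency estimation, averaged over datasets drawn from $\theta$.

\subsection{Closed Forms}

\begin{theorem}\label{thm:closed}
\begin{enumerate}
\item[(a)] For every configuration there is $h\in[0,1]^d$ such that
\begin{equation}\label{eq:region}
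I_x\le I_0\,\frac{1-h_x^2}{1-\rho^2\ip\theta h^2}\qquad\text{for all }x.
\end{equation}
Conversely, for every $h\in[0,1]^d$ with $2\rho^2\ip\theta h\le1-\rho$, a configuration with two layers attains equality for all $x$. This condition always holds if $\epsilon\le\ln3$, and then
\[
\Psi_q(\theta)=\min_{h\in[0,1)^d}\sum_x\Bigl(\frac{1-\rho^2\ip\theta h^2}{I_0(1-h_x^2)}\Bigr)^{q/2}.
\]
\item[(b)] For every $\epsilon$, we have $\Psi_2(\theta)\ge\gamma^{-1}\bigl(\sqrt d+\sum_x\sqrt{\theta_x}\bigr)^2$. If $\gamma\ge16$, the reverse inequality holds up to a factor $1+C\gamma^{-1/4}$.
\item[(c)] If $o(d)$ values carry mass $1-o(1)$, then $\Psi_q(\theta)=(1+o(1))\,dJ^{-q/2}$.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:closed} for the proof. The minimization in (a) is a search over one number, since a minimizer satisfies $h_x(1-h_x^2)^{-1-q/2}=\lambda\theta_x$ for some $\lambda\ge0$. For example, let $\theta$ be uniform on a fraction $\beta\le\rho^2$ of the dictionary, with $\epsilon\le\ln3$. Then
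\[
\Psi_2(\theta)=\frac d{I_0}\Bigl(\rho\sqrt\beta+\sqrt{(1-\rho^2)(1-\beta)}\Bigr)^2.
\]

\subsection{When Subset Selection Is Optimal}
Let $\mathcal B$ be the set of distributions with $d\|\theta\|^2\le\coth^2(\epsilon/2)$, and let $D(\theta)$ be the total variation distance from $\theta$ to $\mathcal B$.

\begin{theorem}\label{thm:threshold}
For every $\epsilon$ and $q\in\{1,2\}$, we have $\Psi_q(\theta)=dI_0^{-q/2}$ if and only if $\theta\in\mathcal B$. More precisely,
\begin{equation}\label{eq:robust}
\bigl(1+\sqrt{D(\theta)}\bigr)^{-2}\le I_0\Bigl(\frac{\Psi_q(\theta)}d\Bigr)^{2/q}\le1-\frac{\rho^2}2\Bigl(\frac{(1-\rho)D(\theta)}3\Bigr)^5.
\end{equation}
At each $\theta\in\mathcal B$, every unbiased protocol has $L_2(\theta)\ge(d-2)^2/(ndI_0)$ for every $n$.
\end{theorem}

This is proved in Appendix \ref{app:threshold}. Together with Theorem \ref{thm:upper}, it shows that for fixed $\epsilon$, $d\to\infty$ and $n\gg d^2$, Subset Selection is asymptotically optimal at $\theta$ exactly when $D(\theta)\to0$.

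\section{Optimal Algorithm}\label{sec:algorithm}
\subsection{Layered Hashing}\label{sec:hash}
We first turn a configuration into a mechanism. Identify $[d]$ with a subset of a finite field $\mathbb F$ of size $N\in[d,2d)$. For each $j$ and $x$, fix $\varphi_{jx}:\mathbb F\to[0,1]$ with average $p_{jx}$ that takes a value outside $\{0,1\}$ at no more than one point. Let $s_{jx}$ be its variance at a uniform argument.

A client with value $x$ reports $(j,a,b)$, where $a,b\in\mathbb F$, with probability
\[
w_j\bigl(1+\gamma\varphi_{jx}(ax+b)\bigr)/N^2.
\]
These probabilities sum to one by Eq.~\eqref{eq:norm}. The factor in parentheses lies in $[1,e^\epsilon]$, so the mechanism is $\epsilon$-LDP.

The server uses a guess $\vartheta$ of the distribution. With $Y_j=1+\gamma\ip\vartheta{p_j}$, it decodes a report as the vector
\begin{equation}\label{eq:T}
T_x=\frac{\gamma\bigl(\varphi_{jx}(ax+b)-p_{jx}\bigr)}{Y_jI_x^\circ},\qquad\text{where}\quad I_x^\circ=\gamma^2\sum_j\frac{w_js_{jx}}{Y_j}.
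\end{equation}
For uniform $(a,b)$ and $y\ne x$, the elements $ax+b$ and $ay+b$ are independent and uniform. Hence, provided $I_x^\circ>0$, a client with value $y$ has $\E T_x=1$ if $y=x$ and $\E T_x=0$ otherwise. A wrong guess affects only the variance.

\subsection{The Two-Round Protocol}
Fix $q\in\{1,2\}$ and $\eta\in[\sqrt{e^\epsilon/d},\,1/2]$, and assume $n\ge1/\eta$.
\begin{enumerate}
\item A uniformly random set of $\lceil\eta n\rceil$ clients reports with the flat configuration. Let $\tilde f$ be the Euclidean projection of their average decoded vector onto the probability simplex.
\item The server sets $\vartheta=(1-\eta^2)\tilde f+\eta^2\one/d$ and solves Program \eqref{eq:program} at $\vartheta$ with $\delta=\eta$. It mixes the solution with the flat configuration, giving the latter weight $\eta$, and broadcasts the result.
\item The other clients report with this configuration.
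\item The output is the average of all $n$ decoded vectors.
\end{enumerate}
Each client speaks once, so the protocol is $\epsilon$-LDP. The accuracy of the first round is governed by
\[
\Lambda_n(f)=\min\Bigl\{\frac d{\sqrt{nI_0}},\ \ \sum_x\min\Bigl(f_x,\ \frac1\rho\sqrt{\frac{\ln d}n}\Bigr)\Bigr\}.
\]

\begin{theorem}\label{thm:upper}
The protocol is exactly unbiased, and each report has at most $2\log_2d+\log_2(1+\epsilon/\eta)+C$ bits. For $q=2$, on every dataset,
\[
nL_2(f)\le\bigl(1+C\eta+C\eta^{-5}\Lambda_n(f)\bigr)\Psi_2(f).
\]
For $q=1$ and fixed $d,\epsilon,\eta$, uniformly over datasets as $n\to\infty$,
\[
\sqrt n\,L_1(f)\le\bigl(1+C\sqrt\eta+o(1)\bigr)\sqrt{2/\pi}\;\Psi_1(f).
\]
Both bounds also hold for distribution estimation, with $\theta$ in place of $f$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Letting $\delta$ and $\eta$ tend to zero slowly in Theorems \ref{thm:lower} and \ref{thm:upper} gives the two bounds of Proposition \ref{prop:main}.

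\subsection{One Round Is Not Enough}
A one-round protocol may be tuned to the sorted probabilities, and it may decode nonlinearly. Unless it also knows which values are the common ones, it gains nothing when $\|\theta\|$ is small.

\begin{theorem}\label{thm:one}
For every unbiased one-round protocol and every $\theta$, the average of $L_2$ over the $d!$ relabelings of $\theta$ is at least
\[
\frac{(d-1)^2}{ndI_0\,(1+\gamma\|\theta\|^2)}.
\]
\end{theorem}

Appendix \ref{app:one} gives the proof. For example, fix $\epsilon$, let $n\gg d^2$, and let $\theta$ be uniform on an unknown set of $\lfloor\sqrt d\rfloor$ values. Up to a factor $1+o(1)$, the optimal unbiased loss is $d/(nI_0)$ with one round, and $d/(nJ)$ with two rounds or any larger number.

\subsection{Choosing an Algorithm}
The table lists the threshold on $d\|\theta\|^2$ and the largest asymptotic gain over Subset Selection. That gain is reached on the concentrated distributions of Theorem \ref{thm:closed}(c).

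\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\epsilon$&0.5&1&2&3&4&$\to\infty$\\\hline
Threshold $\coth^2(\epsilon/2)$&16.7&4.68&1.72&1.22&1.08&1\\\hline
Gain $J/I_0$&1.06&1.27&1.95&2.57&3.05&4\\\hline
\end{tabular}
\end{center}

At small $\epsilon$ the schemes recommended in \cite{pan} lose little on any data. At $\epsilon=4$, on concentrated data, they need asymptotically three times as many clients as necessary. The price of the gain is one extra round and a broadcast of $O(Kd)$ numbers.

\section{Conclusion}
For $d\gg e^\epsilon$, the optimal loss at each distribution is given by a convex program, two rounds attain it, and further interaction does not improve its leading term. The collision probability decides whether the worst-case optimal mechanism can be beaten.

These results are sharp up to a factor $1+o(1)$, and we have not optimized the error terms. Two regimes are not settled here. One is $e^\epsilon$ of order $d$ or larger. The other is that of datasets too small for $\Lambda_n$ to vanish. There Theorem \ref{thm:lower}(a) still holds, but we attain it only when $\theta$ is approximately known.

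\appendix

\section{Proofs regarding Layered Configurations}\label{app:basic}
By Eq.~\eqref{eq:norm}, $\gamma\sum_jw_jp_{jx}=1-\sum_jw_j$ does not depend on $x$. Layers of weight zero are discarded.

\subsection{Proof of Lemma \ref{lem:range}}
Put $\tau_j=\ip\theta{p_j}$, $W_0=\sum_jw_j(1-\tau_j)$ and $W_1=\sum_jw_j\tau_j$. Then $W_0+e^\epsilon W_1=1$ and $\sum_jw_jp_{jx}=W_1$. Therefore
\[
a:=\sum_jw_j(1-\tau_j)p_{jx}=\sum_jw_j\tau_j(1-p_{jx})\le W_1.
\]
Convexity gives $1/Y_j\le(1-\tau_j)+e^{-\epsilon}\tau_j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:J}
I_x\le\gamma^2\bigl[a-a^2/W_0+e^{-\epsilon}(a-a^2/W_1)\bigr].
\end{equation}
The right side is jointly concave. Without the constraint $a\le W_1$, its maximum is $\frac14\sinh^2\epsilon$, at $W_0=1/2$ and $a=(1+e^{-\epsilon})/8$. This point satisfies the constraint exactly when $e^\epsilon\le3$. Otherwise the maximum lies on $a=W_1$, where the right side equals
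\[
\gamma^2e^{-2\epsilon}\bigl(e^\epsilon+2-(e^\epsilon+1)W_0-1/W_0\bigr).
\]
This is largest at $W_0=(e^\epsilon+1)^{-1/2}$, with value $J$. In the two cases $J/I_0$ equals $\cosh^2(\epsilon/2)\le4/3$ and $4e^\epsilon/(1+\sqrt{e^\epsilon+1})^2<4$. The flat configuration gives the upper bound on $\Psi_q$.

Both maximizers have $a\le W_0$. Take two layers with weights $W_0,W_1$. Give the values in the support of $\theta$ the probabilities $(0,1)$, and all other values $(a/W_0,\,1-a/W_1)$. This is a configuration, and equality holds in Eq.~\eqref{eq:J} outside the support. \qed

\subsection{Proof of Lemma \ref{lem:cont}}
There is a distribution $\nu$ with $\theta'\le\theta+s^2\nu$ coordinatewise. Given a configuration, put $a_{jx}=w_jp_{jx}$ and $A_j=\gamma\ip\nu{a_j}$, so that $\sum_jA_j\le1$. Keep the $a_{jx}$, replace $w_j$ by $w_j'=w_j+sA_j$, and divide all these numbers by $1+s\sum_jA_j\le1+s$. The result is a configuration. Its loads at $\theta'$ are
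\[
1+\frac{\gamma\ip{\theta'}{a_j}}{w_j'}\le Y_j+\frac{s^2A_j}{w_j'}\le(1+s)Y_j.
\]
Also $1-a_{jx}/w_j'\ge1-p_{jx}$. So its information at $\theta'$ is at least $I_x/(1+s)^2$ for every $x$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{A Matrix Inequality}
\begin{lemma}\label{lem:matrix}
Let $M,G$ be positive semidefinite $d\times d$ matrices with $G_{xx}\ge\kappa>0$ for all $x$. Let $U\subseteq\R^d$ be a subspace of codimension at most $k$. Suppose that
\begin{equation}\label{eq:CR}
\ip vu^2\le(v^TMv)(u^TGu)\qquad\text{for all }v\in\R^d,\ u\in U.
\end{equation}
Then $\sum_x(1-\sqrt{M_{xx}G_{xx}})_+\le k$, and for $q\in\{1,2\}$,
\[
\sum_xM_{xx}^{q/2}\ge\sum_xG_{xx}^{-q/2}-qk\kappa^{-q/2}.
\]
\end{lemma}
\noindent Proof: By adding a vanishing multiple of the identity to $M$, we may assume $M_{xx}>0$. Let $X=\{x:M_{xx}G_{xx}<1\}$, and let $S$ be diagonal with $S_{xx}=(G_{xx}/M_{xx})^{1/4}$. The space $S(U\cap\R^X)\subseteq\R^X$ has dimension at least $|X|-k$. For a unit vector $\xi$ in it, Eq.~\eqref{eq:CR} with $v=S\xi$ and $u=S^{-1}\xi$ gives
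\[
1\le\tfrac12\,\xi^T(SMS+S^{-1}GS^{-1})\,\xi.
\]
Sum over an orthonormal basis of this space, and bound the result by the trace over $\R^X$. This yields $|X|-k\le\sum_{x\in X}\sqrt{M_{xx}G_{xx}}$, which is the first claim. The second follows from $t^q\ge1-q(1-t)_+$ with $t=\sqrt{M_{xx}G_{xx}}$. \qed

\subsection{From a Protocol to a Configuration}\label{app:pool}
When the values are i.i.d.\ from $\theta'$, the transcript has density $\prod_ig_i(Z|\theta')$, where $g_i(Z|\theta')=\sum_x\theta_x'g_i(Z|x)$. Define $\ell_i\in\R^d$ by $\ell_{ix}=g_i(Z|x)/g_i(Z|\theta')$. Then $\E\ell_{ix}=1$, and $\E\ell_{ix}\ell_{i'y}=1$ for $i\ne i'$. Indeed, each expectation is the total mass of the transcript law with one or two values fixed. The score in a direction $u\perp\one$ is $\sum_i\ip u{\ell_i}$. It therefore has mean zero, and
\begin{equation}\label{eq:add}
\E\Bigl(\sum_i\ip u{\ell_i}\Bigr)^2=\sum_i\E\ip u{\ell_i}^2.
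\end{equation}

Now draw $\theta'$ from any prior supported on $\{\theta'\ge(1-\alpha)\theta\}$, where $0\le\alpha\le\delta$, and draw $i$ uniformly from $[n]$. Let $\mathbb P$ be the law of $\omega=(\theta',i,Z)$, and write $\ell=\ell_i$. By privacy,
\[
\ell=m(\one+\gamma\phi),\qquad m=\min_x\ell_x,\qquad\phi\in[0,1]^d.
\]
The vector $\phi$ depends only on $(i,Z)$. The measure $dw=m\,d\mathbb P$ satisfies $\int(1+\gamma\phi_x)\,dw=\E\ell_x=1$. So Lemma \ref{lem:merge}, applied at $\theta$, produces a configuration $(w_j,p_j)$ with information $I_x$. Define
\[
r=\gamma m(\phi-p_{j(\omega)}),\qquad U=\{\one,p_1,\dots,p_K\}^\perp.
\]
Then $\ip u\ell=\ip ur$ for $u\in U$. The codimension of $U$ is at most $k:=K+1\le2(1+\epsilon)/\delta$.

Since $\ip{\theta'}\ell=1$, we have $m=1/(1+\gamma\ip{\theta'}\phi)\le1/((1-\alpha)Y)$. Lemma \ref{lem:merge} gives
\[
\E r_x^2=\gamma^2\int m\,(\phi_x-p_{j(\omega)x})^2\,dw\le\frac{1+\delta}{1-\alpha}I_x.
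\]
Put $\kappa=\delta I_0$, $G=\E rr^T+\kappa\,\mathrm{Id}$ and $\Gamma=\frac{1+\delta}{1-\alpha}+\delta$. Then
\begin{equation}\label{eq:G}
\kappa\le G_{xx}\le\Gamma I_x',
\end{equation}
where $I_x'$ is the information of the mixture of our configuration with the flat one, the latter having weight $\delta/\Gamma$. We have $1/\Gamma\ge1-3\delta$. By Lemma \ref{lem:range},
\[
qk\kappa^{-q/2}\le\frac{16(1+\epsilon)}{\delta^2d}\Psi_q(\theta)\le16\delta\,\Psi_q(\theta).
\]
Consequently,
\begin{equation}\label{eq:final}
\sum_xG_{xx}^{-q/2}-qk\kappa^{-q/2}\ge(1-20\delta)\Psi_q(\theta).
\end{equation}

\subsection{Part (a)}
Take $\theta'=\theta$, $\alpha=0$ and $M=n\Cov_\theta(\hat\theta)$. Unbiasedness is a polynomial identity on the simplex. We may thus differentiate it in any direction $u\perp\one$, even at the boundary, to get
\[
\E\Bigl[\ip v{\hat\theta-\theta}\sum_i\ip u{\ell_i}\Bigr]=\ip vu.
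\]
Cauchy--Schwarz and Eq.~\eqref{eq:add} give
\begin{equation}\label{eq:CR0}
\ip vu^2\le(v^TMv)\,\E\ip u\ell^2\qquad(v\in\R^d,\ u\perp\one).
\end{equation}
This implies Eq.~\eqref{eq:CR}. The bound on $nL_2=\Tr M$ follows from Lemma \ref{lem:matrix} and Eq.~\eqref{eq:final}.

The same lemma shows that $\sqrt{M_{xx}G_{xx}}\ge1-\delta$ for all but at most $k/\delta$ values. For these values, Eq.~\eqref{eq:G} with $\Gamma=1+2\delta$ gives $M_{xx}\ge(1-4\delta)/I_x'$. \qed

\subsection{Part (b)}
Let $b=\delta/(2d)$, and let $z_1,\dots,z_d$ be independent with density $b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. Put
\[
\theta'=(1-\delta)\theta+\delta\one/d+\Pi z.
\]
As $\|\Pi z\|_\infty\le\delta/d$, this is a distribution with $\theta'\ge(1-\delta)\theta$, and hence $\TV(\theta',\theta)\le\delta$. Use this prior with $\alpha=\delta$, and let $M=n\E(\hat\theta-\theta')(\hat\theta-\theta')^T$.

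For $u\in U$, let $S_u$ be the derivative in $z$, in direction $u$, of the joint log-density of $(z,Z)$. Integration by parts gives $\E[\ip v{\hat\theta-\theta'}S_u]=\ip vu$. The scores of the prior and of the transcript are orthogonal, so
\[
\E S_u^2=n\,\E\ip ur^2+\frac{4\pi^2d^2}{\delta^2}\|u\|^2\le n\,u^TGu
\]
by the assumption on $n$. Thus Eq.~\eqref{eq:CR} holds. Lemma \ref{lem:matrix} and Eq.~\eqref{eq:final} bound the Bayes risk, and hence the supremum. \qed

\subsection{Part (c)}
In this subsection, constants and $o(1)$ terms may depend on $d,\epsilon,\delta$. Let $\theta^\circ=(1-\delta)\theta+\delta\one/d$. Draw $z\sim\mathcal N(0,\kappa^{-1}\Pi)$ conditioned on $\|z\|\le n^{1/8}$, and put $\theta'=\theta^\circ+z/\sqrt n$. For large $n$ we have $\theta'\ge(1-\delta)\theta$, so Appendix \ref{app:pool} applies with $\alpha=\delta$.

Let $\ell_i^\circ$ be the vector $\ell_i$ computed at $\theta^\circ$. Its entries are at most $e^\epsilon$. With $a_i=\ip z{\ell_i^\circ}/\sqrt n$, the likelihood ratio of $\theta'$ to $\theta^\circ$ is
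\[
\prod_i(1+a_i)=\exp\Bigl(\ip z\Delta-\tfrac12z^TFz+O(n^{-1/8})\Bigr),\qquad
\Delta=\frac1{\sqrt n}\sum_i\Pi\ell_i^\circ,\quad F=\frac1n\sum_i\ell_i^\circ(\ell_i^\circ)^T.
\]
So, up to a uniform factor $1+o(1)$, the posterior of $z$ is a Gaussian conditioned on $\|z\|\le n^{1/8}$. Its covariance is the pseudoinverse $M=(\Pi F\Pi+\kappa\Pi)^+\preceq\kappa^{-1}\mathrm{Id}$, and its mean is $M\Delta$.

We check that the conditioning is negligible. Under $\theta^\circ$, Eq.~\eqref{eq:add} gives $\E\|\Delta\|^2=O(1)$. For bounded $z$ and large $n$, the likelihood ratio has bounded second moment, because $(1+a_i)^2\le(1+2a_i)(1+2a_i^2)$ and $\prod_i(1+2a_i)$ has mean one. Hence $\Delta$ is also bounded in probability under the prior mixture. With probability $1-o(1)$, the posterior is therefore within $o(1)$ of $\mathcal N(M\Delta,M)$ in total variation.

The expected absolute error under a normal law, truncated at any level, is minimized at the mean. Since $M$ is bounded, letting the truncation level grow slowly gives
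\[
\sqrt n\,\E\|\hat\theta-\theta'\|_1\ge\sqrt{2/\pi}\;\E\sum_x\sqrt{M_{xx}}-o(1).
\]

Define $r_i^\circ$ like $r$, with $\min_x\ell^\circ_{ix}$ in place of $m$. It depends only on $(i,Z)$ and equals $(1+a_i)r$. Put $\hat G=\frac1n\sum_ir_i^\circ(r_i^\circ)^T+\kappa\,\mathrm{Id}$. For $u\in U$ we have $u^T\hat Gu=u^TM^+u$, so $M$ and $\hat G$ satisfy Eq.~\eqref{eq:CR} for every transcript. Also $\E\hat G_{xx}=(1+o(1))G_{xx}$. Lemma \ref{lem:matrix} and Jensen's inequality give
\[
\E\sum_x\sqrt{M_{xx}}\ge(1-o(1))\sum_xG_{xx}^{-1/2}-k\kappa^{-1/2}.
\]
Eq.~\eqref{eq:final} completes the proof. \qed

\section{Proofs of the Closed Forms}
\subsection{Proof of Theorem \ref{thm:closed}}\label{app:closed}
\paragraph{Part (a).} The numbers $w_jY_j$ sum to one. Draw $j$ with these probabilities and define the random variables
\[
c=\frac{1+\gamma/2}{Y_j},\qquad y_x=\rho c\,(1-2p_{jx})=c-\frac{1+\gamma p_{jx}}{Y_j}.
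\]
With $\bar c=\E c$, we have
\begin{equation}\label{eq:quad}
\E y_x=\bar c-1,\qquad\sum_x\theta_xy_x=c-1,\qquad I_x=\E[\rho^2c^2-y_x^2].
\end{equation}
Let $\sigma_x$ be the standard deviation of $y_x$. By the triangle inequality, $\Var c\le\ip\theta\sigma^2$. Maximizing over $\bar c$ shows that
\begin{equation}\label{eq:cbar}
\rho^2\bar c^2-(\bar c-1)^2\le\frac{\rho^2}{1-\rho^2}=I_0.
\end{equation}
Hence $0\le I_x\le R^2-\sigma_x^2$, where $R^2=I_0+\rho^2\ip\theta\sigma^2$. The vector $h=\sigma/R$ lies in $[0,1]^d$, and $R^2=I_0/(1-\rho^2\ip\theta h^2)$. This proves Eq.~\eqref{eq:region}.

Conversely, given $h$, put $\mu=\ip\theta h$ and $\bar c=1/(1-\rho^2)$. Let $\zeta$ be the mean-zero random variable with the two values
\[
\zeta_+=\frac{\rho\bar c(1-\rho)}{1-\rho\mu},\qquad\zeta_-=-\frac{\rho\bar c(1+\rho)}{1+\rho\mu}.
\]
Its variance is $-\zeta_+\zeta_-=I_0/(1-\rho^2\mu^2)=:R^2$. Set $c=\bar c+\mu\zeta$ and $y_x=\rho^2\bar c+h_x\zeta$. The values of $c$ are $c_\pm=\bar c(1-\rho^2\mu)/(1\mp\rho\mu)>0$.

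If $h_x=1$, then $y_x=\pm\rho c_\pm$. If $h_x=0$, then $|y_x|\le\rho c$ amounts to $\rho\bar c\le c_-$, which is the assumption $2\rho^2\mu\le1-\rho$. By convexity, $|y_x|\le\rho c$ for all $h_x\in[0,1]$. So $y_x=\rho c(1-2p_{\pm x})$ defines $p_\pm\in[0,1]^d$. Let $w_\pm=\Pr(\zeta=\zeta_\pm)\,c_\pm/(1+\gamma/2)$. Then Eq.~\eqref{eq:norm} reads $\E(c-y_x)=1$, which holds. Since $\sum_x\theta_xy_x=c-1$, the loads are $(1+\gamma/2)/c_\pm$. Thus Eq.~\eqref{eq:quad} applies and gives
\[
I_x=I_0+\rho^2\mu^2R^2-h_x^2R^2=R^2(1-h_x^2).
\]
Finally, $\epsilon\le\ln3$ means $\rho\le1/2$, and then $2\rho^2\le1-\rho$.

\paragraph{Part (b).} Let $W=\sum_jw_j$. We may assume $W<1$, since otherwise all $I_x$ vanish. Let $\E_x$ denote expectation when $j$ has probability $\gamma w_jp_{jx}/(1-W)$, and put $z_x=\E_x[1/(Y_j-1)]\in(0,\infty]$. By concavity of $z/(1+z)$,
\[
I_x\le\gamma(1-W)\,\E_x[1/Y_j]\le\frac{\gamma(1-W)}{1+1/z_x}.
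\]
Moreover,
\[
\sum_{x:\theta_x>0}\theta_xz_x=\sum_{j:Y_j>1}\frac{w_j}{1-W}\le\frac1{1-W}-1.
\]
Cauchy--Schwarz now gives
\[
\gamma\sum_x\frac1{I_x}\ge\Bigl(d+\sum_x\frac1{z_x}\Bigr)\Bigl(1+\sum_{x:\theta_x>0}\theta_xz_x\Bigr)\ge\Bigl(\sqrt d+\sum_x\sqrt{\theta_x}\Bigr)^2.
\]

For the reverse inequality, let $s=\gamma^{-1/4}\le1/2$. For $j\le\lceil s^{-2}\rceil$, let class $j$ consist of the values with $\sqrt{d\theta_x}\in[(j-1)s,js)$. The remaining values, at most $s^2d$ of them, form one more class. If class $j$ has size $d_j$ and mass $m_j$, then
\[
S:=\sum_j\sqrt{d_jm_j/d}\le\sum_x\sqrt{\theta_x/d}+2s.
\]
Put $b_j=\sqrt{d_jm_j/d}+1/(s\gamma)$ and $B=1+\sum_jb_j$, so that $B\le1+S+Cs$. Give layer $j$ the weight $b_j/B$. Let $p_{jx}=1/(\gamma b_j)\le s$ on class $j$, and $p_{jx}=0$ elsewhere. This is a configuration with $Y_j=1+m_j/b_j$, and $I_x\ge\gamma(1-s)/(BY_j)$ on class $j$. Therefore
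\[
\gamma\Psi_2(\theta)\le\frac B{1-s}\sum_jd_j\Bigl(1+\frac{m_j}{b_j}\Bigr)\le\frac{Bd(1+S)}{1-s}\le(1+Cs)\Bigl(\sqrt d+\sum_x\sqrt{\theta_x}\Bigr)^2.
\]

\paragraph{Part (c).} The lower bound follows from $I_x\le J$. For the upper bound, Lemma \ref{lem:cont} lets us assume that $\theta$ is supported on $k=o(d)$ values. Mix the configuration of Lemma \ref{lem:range} with the flat one, giving the latter weight $\eta=\sqrt{k/d}$. Then
\[
\Psi_q(\theta)\le d\bigl((1-\eta)J\bigr)^{-q/2}+k(\eta I_0)^{-q/2}=(1+o(1))\,dJ^{-q/2}.\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
If $\theta\in\mathcal B$, then $\rho^2\ip\theta h^2\le\|h\|^2/d$. Jensen's inequality gives $\sum_x(1-h_x^2)^{-q/2}\ge d(1-\|h\|^2/d)^{-q/2}$. So Eq.~\eqref{eq:region} implies $\Psi_q(\theta)\ge dI_0^{-q/2}$. Lemma \ref{lem:cont} then yields the left inequality of Eq.~\eqref{eq:robust} for all $\theta$.

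For the right inequality we may assume $D(\theta)>0$. Put $s=(1-\rho)D(\theta)/3$, and choose $t$ so that $\psi_x=\min(\theta_x,t)$ has total mass $1-s$. We claim that $\rho^2d\|\psi\|^2>1$. Otherwise, take $\beta=s/(1-\rho)$ and $\theta'=(1-\beta)\psi/(1-s)+\beta\one/d$. Then
\[
\sqrt d\,\|\theta'\|\le\frac{1-\beta}{\rho(1-s)}+\beta\le\frac1\rho,\qquad\TV(\theta,\theta')\le s+\beta<D(\theta),
\]
which is a contradiction.

Let $h=s\psi/t\in[0,s]^d$. It meets the condition of Theorem \ref{thm:closed}(a). We have $\ip\theta\psi=\|\psi\|^2+st$ and $\|\psi\|^2\le t$. Hence $A=\rho^2\ip\theta h^2$ satisfies both $A\ge\rho^2s^4$ and, by the claim, $A\ge(1+s)^2\|h\|^2/d$. Since $(1+s)(1-s^2)\ge1$,
\[
\frac{I_0\Psi_2(\theta)}d\le(1-A)\Bigl(1+\frac{\|h\|^2}{d(1-s^2)}\Bigr)\le(1-A)\Bigl(1+\frac A{1+s}\Bigr)\le1-\frac{\rho^2s^5}2.
\]
The case $q=1$ follows from $\Psi_1^2\le d\,\Psi_2$. This proves Eq.~\eqref{eq:robust}, and with it the first assertion.

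For the last assertion, use the notation of Appendix \ref{app:pool} with $\theta'=\theta\in\mathcal B$. Put $c=m(1+\gamma/2)$, $y=c\one-\ell$ and $H=\Cov(y)$. Then $|y_x|\le\rho c$, $\E y_x=\E c-1$ and $\ip\theta y=c-1$. So $\theta^TH\theta=\Var c$, and Eq.~\eqref{eq:cbar} gives $H_{xx}\le I_0+\rho^2\Var c$. The trace of $H$ on $\theta^\perp$ is therefore at most
\[
dI_0+(d\rho^2-\|\theta\|^{-2})\Var c\le dI_0.
\]
For $u\perp\one$ we have $\E\ip u\ell^2=u^THu$. Apply Eq.~\eqref{eq:CR0} with $v=u$ to $d-2$ orthonormal vectors in $\{\one,\theta\}^\perp$. Cauchy--Schwarz gives $(d-2)^2\le dI_0\Tr M$. \qed

\section{Proofs regarding the Algorithm}
\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Given the choice of the first group and all earlier reports, each decoded vector has as its mean the indicator vector of the client's value. So the output is unbiased, and the errors of different clients are orthogonal. A report takes at most $(K+1)N^2$ values, which gives its length.

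\paragraph{One report.} Consider a configuration with $I_x\ge\eta I_0$ at $\vartheta$, as holds in both rounds. We have $p_{jx}\ge s_{jx}\ge p_{jx}(1-p_{jx})-1/(4N)$ and $\sum_jw_j\le1$. Hence
\[
I_x^\circ\ge I_x-e^\epsilon I_0/d\ge(1-\eta)I_x\ge\eta I_0/2.
\]
Define, for all $x$ and $y$,
\[
B_x(y)=\gamma^2\sum_j\frac{w_j(1+\gamma p_{jy})s_{jx}}{(Y_jI_x^\circ)^2},\qquad\text{so that}\quad\sum_y\vartheta_yB_x(y)=\frac1{I_x^\circ}.
\]
By pairwise independence, a client with value $y\ne x$ has $\E T_x^2=B_x(y)$. A client with value $x$ has $\E T_x^2\le e^\epsilon/I_x^\circ$.

In the second round, every $y$ satisfies
\begin{equation}\label{eq:B}
\sum_xB_x(y)\le\frac{Cd}{\eta^4I_0}.
\end{equation}
For $\epsilon\le1$ this follows from $B_x(y)\le e^\epsilon/I_x^\circ$. For $\epsilon>1$, note that $\vartheta_x\ge\eta^2/d$ implies $\gamma\sum_xp_{jx}\le dY_j/\eta^2$. Together with $\gamma\sum_jw_jp_{jy}\le1$, this gives
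\[
\sum_xB_x(y)\le\frac{2d}{\eta I_0}+\frac4{(\eta I_0)^2}\cdot\frac{\gamma d}{\eta^2},
\]
and $\gamma\le7I_0$ in this range.

\paragraph{First round.} Let $n_1=\lceil\eta n\rceil\le2\eta n$. The flat configuration has $B_x(y)=1/I_x^\circ\le2/I_0$, so $\E\|T\|^2\le4d/I_0$. The first round thus contributes at most $8\eta d/I_0$ to $nL_2$.

Let $z$ be the average decoded vector of this round. Sampling the group adds at most $1/n_1$ to its mean squared error, so $\E\|z-f\|^2\le5d/(n_1I_0)$. Projection does not increase the distance to $f$. Hence $\E\|\tilde f-f\|_1\le Cd/\sqrt{n_1I_0}$.

For a second bound, put $V=\|z-f\|_\infty$. Each $T_x$ lies in an interval of length at most $4/\rho$. Hoeffding's inequality \cite{hoeffding}, applied to the reports given the group and to the sampling of the group without replacement, gives $\E V\le C\rho^{-1}\sqrt{\ln d/n_1}$. The projection has the form $\tilde f_x=(z_x-t)_+$, and $t\le V$ because $\sum_x(z_x-V)_+\le1$. Thus
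\[
\|\tilde f-f\|_1=2\sum_x(f_x-\tilde f_x)_+\le2\sum_x\min(f_x,2V).
\]
The right side is concave in $V$. Writing $\Xi=\|\tilde f-f\|_1$, the two bounds give
\begin{equation}\label{eq:pilot}
\E\,\Xi\le C\eta^{-1/2}\Lambda_n(f).
\end{equation}

\paragraph{Second round.} Condition on the first round. We bound a sum over the remaining clients by the sum over all clients. The variance of the sum of their $T_x$ is then at most $nv_x$, where
\[
v_x=\sum_yf_yB_x(y)+\frac{f_xe^\epsilon}{I_x^\circ}.
\]
Coordinatewise, $f\le\vartheta/(1-\eta^2)+(f-\tilde f)_+$. By Eq.~\eqref{eq:B} and $e^\epsilon\le\eta^2d$, there are $e_x\ge0$ with
\begin{equation}\label{eq:v}
v_x\le\frac{1+C\eta}{I_x}+e_x,\qquad\sum_xe_x\le\frac{Cd}{I_0}\bigl(\eta+\eta^{-4}\Xi\bigr).
\end{equation}
Since $\TV(\vartheta,f)\le\eta^2+\Xi$, the choice of the configuration and Lemma \ref{lem:cont} give
\begin{equation}\label{eq:opt}
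\sum_xI_x^{-q/2}\le(1+C\eta)\Psi_q(\vartheta)\le\bigl(1+C\eta+C\sqrt\Xi\bigr)\Psi_q(f).
\end{equation}

For $q=2$, add the two rounds and take expectations. The claim follows from Eqs.~\eqref{eq:pilot}--\eqref{eq:opt}, the inequality $\sqrt\Xi\le\eta+\Xi/\eta$, and $d/I_0\le4\Psi_2(f)$.

For $q=1$ we use the mean central limit theorem \cite{goldstein}. It states that a sum of independent centered variables $X_i$ with total variance $\sigma^2$ is within Wasserstein-1 distance $\sum_i\E|X_i|^3/\sigma^2$ of $\mathcal N(0,\sigma^2)$. Here $|T_x|\le2\gamma/(\eta I_0)$, so this distance is bounded independently of $n$. The second round therefore contributes at most $\sqrt{2/\pi}\,\E\sum_x\sqrt{v_x}+o(1)$ to $\sqrt nL_1$. By Cauchy--Schwarz, the first round contributes at most $Cd\sqrt{\eta/I_0}$, and $\sum_x\sqrt{e_x}\le\sqrt{d\sum_xe_x}$. The claim follows from Eqs.~\eqref{eq:v} and \eqref{eq:opt}, since $\E\,\Xi\to0$ and $d/\sqrt{I_0}\le2\Psi_1(f)$.

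For distribution estimation the argument is the same with $\theta$ in place of $f$, because every variance was bounded by a second moment. \qed

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}
Use the notation of Appendix \ref{app:pool} with $\theta'=\theta$. In a one-round protocol, given the public coins, $w$ weights a message by its smallest probability over the $d$ inputs. So the image of $w$ under $\phi$ does not depend on $\theta$.

Let $\bar\phi$ be the average coordinate of $\phi$, and let $v=\|\Pi\phi\|^2/d\le\bar\phi(1-\bar\phi)$. Applying Eq.~\eqref{eq:CR0} to an orthonormal basis of $\one^\perp$ gives
\[
nL_2(\theta)\ge\frac{(d-1)^2}{\E\|\Pi\ell\|^2},\qquad\E\|\Pi\ell\|^2=d\gamma^2\int\frac vY\,dw.
\]
Fix $\phi$ and relabel $\theta$ uniformly at random. Then $Y\ge1$ has mean $\mu=1+\gamma\bar\phi$ and variance
\[
\gamma^2v\,\frac{d\|\theta\|^2-1}{d-1}\le\gamma\mu\|\theta\|^2.
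\]
The identity
\[
\frac1Y=\frac1\mu-\frac{Y-\mu}{\mu^2}+\frac{(Y-\mu)^2}{\mu^2Y}
\]
shows that the mean of $1/Y$ is at most $(1+\gamma\|\theta\|^2)/\mu$. Also $\mu=(1-\bar\phi)+e^\epsilon\bar\phi\ge2\sqrt{e^\epsilon v}$, so $\gamma^2v\le I_0\mu^2$. Since $\int\mu\,dw=1$, the average of $\E\|\Pi\ell\|^2$ over relabelings is at most $dI_0(1+\gamma\|\theta\|^2)$. Jensen's inequality completes the proof. \qed

\end{document}
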